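\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\QP}{\mathsf{DTIME}(n^{O(\log n)})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Stackelberg Network Pricing is Much Harder to Approximate\\
Against a Nearly Optimal Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stackelberg network pricing, a leader puts tariffs on $m$ given arcs of a
network and collects those lying on the shortest $st$-path chosen by a follower.
Joret ({\it Networks}, Vol.~57(2), 117--120, 2011) showed that the problem is
$\APX$-hard, and an $O(\log m)$-approximation is known.
We determine how far the hardness goes when the follower may take any path whose
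cost is within a factor $1+\eta$ of the minimum, and the leader maximizes the
revenue that she is sure to receive.
For every fixed rational $\eta\in(0,1]$, the best ratio achievable in polynomial
time is $\Theta(m)$, unless $\PP=\NP$.
If some $st$-path has zero fixed cost, the best ratio is
$\Theta\big(\sqrt{\ln m}\; e^{\sqrt{2\ln(1+\eta)\ln m}}\big)$, unless
$\NP\subseteq\QP$.
Between these two cases lie the thresholds $m^{1/2}, m^{1/3},\dots$
(with optimal exponents unless $\PP=\NP$), according to how expensive it is
for the follower to avoid the leader's arcs.
\end{abstract}

\section{Introduction}

A {\em leader} controls some of the arcs of a network and may charge for their
use. A {\em follower} sees her tariffs and then travels from $s$ to $t$.
In the usual form of {\it Stackelberg network pricing}, he takes a shortest path
and breaks ties in her favor. The convention on ties is commonly defended,
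as in~\cite{J11,RSM05}, on the grounds that a tiny discount steers the follower
onto the path that the leader prefers. This supposes that he reacts to
arbitrarily small savings. Here we study a follower who may ignore a saving of,
say, one percent.

Let $\eta\in[0,1]$ be a rational number, the {\it tolerance}. For a path $Q$, we
write $c(Q)$ for the sum of its fixed costs and $d(Q)$ for its {\it toll}, the
sum of its tariffs. Its {\it total cost} is $c(Q)+d(Q)$. Let $L(d)$ be the least
total cost of an $st$-path. An $st$-path is {\it acceptable} if its total cost is
at most $(1+\eta)L(d)$. The problem of {\it pricing with tolerance $\eta$} is the
following.

\begin{center}
\begin{tabular}{rl}
{\bf INSTANCE:} & -- a directed graph $D=(V,A)$ with fixed costs $c:A\to\mathbb{Q}_{+}$\\
 & -- two distinct nodes $s$ and $t$\\
 & -- a set $T\subseteq A$ of $m$ {\it tariff arcs}, avoided by some $st$-path\\[1ex]
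{\bf SOLUTION:} & -- nonnegative tariffs $d:T\to\mathbb{Q}_{+}$\\[1ex]
{\bf OBJECTIVE:} & -- maximize the guaranteed revenue
 $R(d):=\min\{d(Q): Q \textrm{ acceptable}\}$
\end{tabular}
\end{center}

We put $\OPT:=\sup_d R(d)$. An algorithm has {\it ratio} $\rho$ if its output
satisfies $R(d)\ge\OPT/\rho$. Our lower bounds apply even if this is only required
for large $m$.

Two comments on the model are in order. First, $\eta=0$ gives back the usual
problem. Indeed, if $P$ is a shortest path for $d$ and $Q$ is a shortest path for
$(1-\epsilon)d$, where $0<\epsilon<1$, then adding the two defining inequalities
yields $d(Q)\ge d(P)$. Second, the follower needs no unusual computing power.
With an approximation scheme for restricted shortest paths~\cite{LR01}, he can
find in polynomial time an acceptable path of toll at most $2R(d)$. Up to a
factor $2$, then, $R(d)$ is what the leader earns against one particular
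polynomial-time $(1+\eta)$-approximation algorithm for shortest paths.

For the usual problem, Roch, Savard, and Marcotte~\cite{RSM05} established
$\NP$-hardness and achieved the ratio $\frac12\log_2 m+1$.
Joret~\cite{J11} proved $\APX$-hardness. Briest, Chalermsook, Khanna,
Laekhanukit, and Nanongkai~\cite{BCKLN10} raised his lower bound to $2-\epsilon$,
which is the best published bound that we know of.

Our first result is that any positive tolerance turns Joret's constant into a
linear function of $m$, and that no further improvement is possible.

\begin{theorem}
\label{th-general}
There is a constant $\epsilon>0$ such that the following holds for every fixed
$\eta\in(0,1]$. Pricing with tolerance $\eta$ can be approximated in polynomial
time within a ratio of $2m$, but not within a ratio of $\epsilon m$ unless
$\PP=\NP$.
\end{theorem}

In the instances behind Theorem~\ref{th-general}, the leader's arcs are only a
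little more attractive than the alternative. One may hope that a leader with a
clear advantage has an easier task. To measure the advantage, let $L_0$ be the
least fixed cost of an $st$-path, and let $L_\infty$ be the least fixed cost of an
$st$-path avoiding $T$. As $L_\infty/L_0$ grows, the exponent of $m$ falls in
steps.

\begin{theorem}
\label{th-steps}
Fix $\eta\in(0,1]$, an integer $r\ge1$, and a number $\kappa$ with
$(1+\eta)^r<\kappa\le(1+\eta)^{r+1}$. On instances with $L_\infty\ge\kappa L_0$,
pricing with tolerance $\eta$ can be approximated in polynomial time within a
ratio of $O(m^{1/r})$, but not within a ratio of $m^{1/r-\epsilon}$ for any
$\epsilon>0$ unless $\PP=\NP$.
\end{theorem}

The limiting case is $L_0=0$. It arises when the leader's arcs connect $s$ to $t$
and carry no fixed cost, and it contains the instances built
in~\cite{BCKLN10,J11}. In this case we find the threshold up to an absolute
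constant factor, for all tolerances at once. For real $x\ge1$, let
$$
\Phi_\eta(x):=\min_{r\in\{1,2,\dots\}}\; r\,x^{1/r}\,(1+\eta)^{(r-1)/2}.
$$

\begin{theorem}
\label{th-zero}
Let $\eta\in[0,1]$ be a constant, or a function of $m$ computable in time
polynomial in $m$. On instances with $L_0=0$, pricing with tolerance $\eta$
\begin{enumerate}[(a)]
\item has a polynomial-time algorithm with ratio $2\,\Phi_\eta(m)$;
\item has none with ratio $\Phi_\eta(m)/5000$, unless $\NP\subseteq\QP$;
\item has none with ratio $\Phi_\eta(m^{1-\epsilon})/600$, for any fixed
$\epsilon\in(0,1)$, unless $\PP=\NP$.
\end{enumerate}
\end{theorem}

Write $\lambda:=\ln(1+\eta)$. We check at the end of the note that, for fixed
$\eta>0$,
\begin{equation}
\label{eq-phi-fixed}
\Phi_\eta(x)=\Theta\Big(\sqrt{\ln x}\; e^{\sqrt{2\lambda\ln x}}\Big),
\end{equation}
and that for all $\eta\in[0,1]$ and $x\ge3$,
\begin{equation}
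\label{eq-phi-small}
\tfrac12\,(\ln x)\, e^{\sqrt{\lambda\ln x}}\;\le\;\Phi_\eta(x)\;\le\;
e\,(1+\ln x)\,x^{\lambda/2}.
\end{equation}
For fixed $\eta>0$ the threshold thus lies above every power of $\log m$ and below
every power of $m$. Theorem~\ref{th-zero} also says how small the savings noticed
by the follower must be for a logarithmic ratio to survive. When $L_0=0$, the
ratio $O(\log m)$ is achievable if $\eta=O(1/\log m)$, and it is not achievable if
$\eta\log m\to\infty$, unless $\PP=\NP$. At the endpoint $\eta=0$, part~(c) gives
a lower bound of $\Omega(\log m)$ for the usual problem. All our lower bounds hold
on acyclic networks, and only that of Theorem~\ref{th-general} depends on the PCP
theorem.

Several of our ingredients come from earlier papers. The algorithms put the same
tariff on every arc of $T$, a method analyzed for exact followers by Briest,
Hoefer, and Krysta~\cite{BHK12} and by Balcan, Blum, and Mansour~\cite{BBM08}.
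Representing literals by tariff arcs, and joining opposite literals by jump arcs,
is the idea of the reductions in~\cite{J11,RSM05}. The binary system of entry and
exit costs in Lemma~\ref{lem-reduction} was suggested by the examples with which
Roch {\it et al.}~\cite{RSM05} show that their analysis is tight relative to the
bound $L_\infty-L_0$ of Labb\'e, Marcotte, and Savard~\cite{LMS98}.

Nearly optimal followers are themselves well established. In transportation they
go back to Mahmassani and Chang~\cite{MC87}, and Lou, Yin, and
Lawphongpanich~\cite{LYL10} designed congestion tolls for them. In bilevel
programming they were studied by Wiesemann, Tsoukalas, Kleniati, and
Rustem~\cite{WTKR13} and by Besan\c{c}on, Anjos, and Brotcorne~\cite{BAB19}. Our
model is the objective-robust model of~\cite{BAB19}, with a relative tolerance in
place of an additive one. For bimatrix games with an additive tolerance, Gan, Han,
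Wu, and Xu~\cite{GHWX23} ruled out a fully polynomial additive approximation
scheme unless $\PP=\NP$, and gave a quasi-polynomial scheme. Briest, Gual\`a,
Hoefer, and Ventre~\cite{BGHV12} considered pricing against followers who run a
specified approximation algorithm for an $\NP$-hard problem. We are not aware of
earlier approximation thresholds for network pricing in any of these models.

\section{The Proofs}

Throughout, $\theta:=1+\eta$, so that $1\le\theta\le2$. If $R(d)>0$, then no path
avoiding $T$ is acceptable, and hence $\theta L(d)<L_\infty$. A shortest path is
acceptable and has toll at most $L(d)-L_0$. Therefore
\begin{equation}
\label{eq-upper}
\OPT\le\max\{0,\;L_\infty/\theta-L_0\}.
\end{equation}
The three algorithms all come from the next lemma.

\begin{lemma}
\label{lem-uniform}
Let $r\ge1$ be an integer with $L_\infty>\theta^rL_0$. In time polynomial in $r$
and in the size of the instance, one can find tariffs $d$, equal on all arcs of
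$T$, such that
$$
R(d)\ge\frac{L_\infty-\theta^rL_0}{2r\,m^{1/r}\,\theta^{(r+1)/2}}.
$$
\end{lemma}

\begin{proof}
Write $L(p)$ and $R(p)$ when all tariffs equal $p$. Let $p,q>0$, and let $Q$ be an
acceptable path for $p$ with toll $R(p)$. It has $R(p)/p$ tariff arcs and fixed
cost at most $\theta L(p)$. Hence $L(q)\le\theta L(p)+qR(p)/p$, that is,
\begin{equation}
\label{eq-descent}
R(p)\ge\frac pq\,\big(L(q)-\theta L(p)\big).
\end{equation}
Put
$$
G:=m^{1/r}\theta^{(r+1)/2},\qquad
\Delta:=\frac{L_\infty-\theta^rL_0}{r},\qquad
\mu:=\frac{\Delta}{2G}.
$$
We have to guarantee a revenue of $\mu$. For $j=1,\dots,r$, let
$$
q_j:=\frac{\mu}{m}\prod_{i=1}^{j}\frac{G}{\theta^{r+1-i}},
$$
choose a rational number $p_j\in[q_j,2q_j)$, and compute
$z_j:=\theta^{r+1-j}L(p_j)$. Note that $q_r=\mu$, and that
$$
z_1\le\theta^r(L_0+mp_1)<\theta^rL_0+2\mu G=\theta^rL_0+\Delta.
$$

Suppose that $z_{j+1}-z_j>\Delta$ for some $j<r$. Then
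$L(p_{j+1})-\theta L(p_j)>\Delta/\theta^{r-j}$, while
$p_{j+1}/p_j\le2G/\theta^{r-j}$. By~\eqref{eq-descent} we have
$R(p_j)\ge\Delta/(2G)=\mu$, and we output $p_j$.

Otherwise $\theta L(p_r)=z_r<\theta^rL_0+r\Delta=L_\infty$. Every acceptable path
for $p_r$ then contains a tariff arc. Thus $R(p_r)\ge p_r\ge\mu$, and we output
$p_r$.
\end{proof}

Next we describe the pieces shared by our reductions. Let $\varphi$ be a CNF
formula with nonempty clauses. The {\sl gadget} of a set of literals has a first
node, a last node, and, for each literal in the set, a separate path of three arcs
from the first node to the last. The middle arc of this path is a tariff arc
labeled by the literal, and is called a {\sl literal arc}. All arcs of a gadget
have fixed cost $0$.

A {\sl row} is a sequence of gadgets in which the last node of each is identified
with the first node of the next. The {\sl variable row} has one gadget for each
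pair consisting of a variable and its negation. The {\sl clause row} has one
gadget for each clause. Let $N$ be the total number of literal arcs in these two
rows. A path {\sl crosses} a row if it runs inside the row from its first node to
its last. A path crossing a variable row defines a truth assignment there, namely
the one that makes the labels of its literal arcs true.

Our networks contain disjoint copies of these rows. They have a {\sl jump arc},
which is not a tariff arc, from the head of each literal arc in a variable row to
the tail of each oppositely labeled literal arc in a clause row. A literal arc
will always be the only arc entering its head and the only arc leaving its tail.
We shall use two immediate consequences.

\begin{itemize}
\item[(J1)] An $st$-path that uses a jump arc contains two literal arcs with
opposite labels.
\item[(J2)] Suppose that a path $P$ crosses a variable row and a clause row, and
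that the assignment defined in the former falsifies some clause. Then there is a
jump arc from a literal arc of $P$ in that variable row to the literal arc that
$P$ uses for this clause in that clause row.
\end{itemize}

The proof of Theorem~\ref{th-general} starts from the same problem as Joret's
reduction. In a 3SAT-5 formula, each clause has three literals on distinct
variables, and each variable occurs in five clauses.

\begin{theorem}[Feige~\cite{F98}]
\label{th-feige}
There is a constant $\delta\in(0,1)$ for which it is $\NP$-hard to tell
satisfiable 3SAT-5 formulae from those in which no assignment satisfies more than
a fraction $\delta$ of the clauses.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th-general}]
If $L_\infty\le\theta L_0$, then $\OPT=0$ by~\eqref{eq-upper}. Otherwise the ratio
$2m$ follows from~\eqref{eq-upper} and Lemma~\ref{lem-uniform} with $r=1$.

For the lower bound, let $\varphi$ be a 3SAT-5 formula with $n$ clauses, and put
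$B:=3/\eta$. Take one variable row $X$, one clause row $Y$, and two new nodes $s$
and $t$. Give the jump arcs fixed cost $1$. Add a tariff arc of fixed cost $0$,
the {\sl bridge}, from the last node of $X$ to the first node of $Y$. Finally, add
the following arcs, none of which is a tariff arc:
\begin{itemize}
\item from $s$ to the first node of $X$ with cost $B$, and from the last node of
$Y$ to $t$ with cost $0$;
\item from $s$ to the tail of each literal arc of $X$, with cost $B+1$;
\item from the head of each literal arc of $Y$ to $t$, with cost $1$;
\item from $s$ to $t$, with cost $\theta(B+1)$.
\end{itemize}
We have $m=6n/5+3n+1\le5n$ and $L_\infty=\theta(B+1)$.

\begin{claim}
\label{claim-linear}
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $\OPT\ge1$.
\item If $R(d)>0$, then every shortest path crosses $X$, and the assignment that
it defines falsifies fewer than $5/R(d)$ clauses.
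\end{enumerate}
\end{claim}

\begin{proof}
Given a satisfying assignment, put tariff $0$ on the true literal arcs, tariff
$L_\infty$ on the false ones, and any tariff $p\in[0,1)$ on the bridge. Then
$L(d)\le B+p$, so acceptable paths have total cost less than $L_\infty$. This
excludes the arc $(s,t)$ and, by (J1), the jump arcs. All remaining $st$-paths use
the bridge, and so $R(d)\ge p$. This proves~(a).

Now assume that $R(d)>0$, and let $P$ be a shortest path. Since
$\theta L(d)<L_\infty$, the total cost of $P$ is less than $B+1$. Therefore $P$
crosses both rows, $c(P)=B$, and $d(P)<1$. Suppose that its assignment falsifies
$k\ge1$ clauses. For each of them, (J2) gives an $st$-path with five arcs: an arc
out of $s$, a literal arc of $P$ in $X$, a jump arc, a literal arc of $P$ in $Y$,
and an arc into $t$. Such a path has fixed cost $B+3=\theta B$ and toll at most
$d(P)$, so it is acceptable. No literal arc lies on more than five of these $k$
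paths. Their tolls thus sum to at most $5d(P)<5$, whence $kR(d)<5$.
\end{proof}

Put $\epsilon:=(1-\delta)/25$, and run an algorithm with ratio $\epsilon m$ on this
instance. If $\varphi$ is satisfiable, its output satisfies
$R(d)\ge1/(5\epsilon n)=5/((1-\delta)n)$. One shortest path computation then
produces an assignment satisfying more than $\delta n$ clauses. This solves the
problem in Theorem~\ref{th-feige} in polynomial time.
\end{proof}

In the network above, the leader earns nothing if the shortest path uses a jump
arc or skips part of a row. When $L_\infty/L_0$ is large she can afford such
paths, and each of them must in turn be undercut by slightly longer ones. We
organize the resulting hierarchy by a sequence of costs.

A {\sl profile of height $h\ge1$} is a sequence of rational numbers
$0\le C_0\le C_1\le\dots\le C_{h+1}$, with increments $\gamma_j:=C_j-C_{j-1}$,
such that
\begin{align}
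\gamma_j&\le2\gamma_{j+1} &&\textrm{for } 1\le j<h, \label{eq-smooth}\\
C_j&\le\theta C_i+2^{j-i} &&\textrm{for } 0\le i<j\le h+1. \label{eq-profile}
\end{align}
Condition~\eqref{eq-profile} mirrors~\eqref{eq-descent}, which is why our upper
and lower bounds will match.

\begin{lemma}
\label{lem-reduction}
Given a CNF formula $\varphi$ and a profile of height $h$, one can construct, in
time polynomial in $2^h$ and in the size of these data, an acyclic instance with
$$
m=2^hN+1,\qquad L_0=2C_0,\qquad L_\infty=2C_{h+1}
$$
that has the following properties.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $\OPT\ge(C_0+C_{h+1})/\theta-2C_0$.
\item From any tariffs $d$ with $R(d)>128$, a satisfying assignment of $\varphi$
can be computed in time polynomial in the sizes of the instance and of $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F:=C_{h+1}$. Order the words of $\{0,1\}^h$ lexicographically, and for each
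word $x$ define
$$
\alpha(x):=\frac{C_0}{2}+\sum_{j:\,x_j=1}\gamma_j,
\qquad
\beta(x):=\frac{C_0}{2}+\sum_{j:\,x_j=0}\gamma_j.
$$
A {\sl block of depth $j$} is the set of all words having a given prefix of length
$j$. It is an interval, and its first word $x$ and last word $y$ satisfy
\begin{equation}
\label{eq-block}
\alpha(x)+\beta(y)=C_j.
\end{equation}
We first prove an approximate converse.

\begin{claim}
\label{claim-interval}
Let $0\le i\le h-2$, and let $x\le y$ be words with $\alpha(x)+\beta(y)<C_{i+1}$.
Then some block of depth $i+2$ lies strictly between $x$ and $y$.
\end{claim}

\begin{proof}
We have $x\ne y$, because $\alpha(x)+\beta(x)=C_h$. Let $w$ be the longest common
prefix of $x$ and $y$, and let $\ell$ be its length. Let $k\ge0$ be maximal such
that $x$ begins with $w01^k$ and $y$ begins with $w10^k$. Each position
$j\le\ell$ contributes $\gamma_j$ to $\alpha(x)+\beta(y)$. Each position $j$ with
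$\ell+2\le j\le\ell+k+1$ contributes $2\gamma_j$, which is at least $\gamma_{j-1}$
by~\eqref{eq-smooth}. Hence $\alpha(x)+\beta(y)\ge C_{\ell+k}$, and so
$\ell+k+2\le i+2\le h$.

By the maximality of $k$, either $x$ begins with $w01^k0$ or $y$ begins with
$w10^k1$. In the first case take the block with prefix $w01^{k+1}$, and in the
second the block with prefix $w10^{k+1}$. This block lies strictly between $x$ and
$y$. Its depth is $\ell+k+2$, so it contains a block of depth $i+2$.
\end{proof}

We now define the network. For each word $x$, take a variable row $X_x$ and a
clause row $Y_x$. Link the rows $X_x$ in lexicographic order, by arcs of cost $0$
from the last node of each to the first node of the next, and call the result the
{\sl half} $X$. Form the half $Y$ from the rows $Y_x$ in the same way. Add nodes
$s$ and $t$, and the following arcs for all words $x$ and $y$.

\begin{center}
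\begin{tabular}{llll}
 & from & to & fixed cost\\ \hline
entry arcs & $s$ & first node of $X_x$ & $\alpha(x)$\\
 & $s$ & first node of $Y_x$ & $F+\alpha(x)$\\
exit arcs & last node of $X_y$ & $t$ & $\beta(y)+F$\\
 & last node of $Y_y$ & $t$ & $\beta(y)$\\
jump arcs & $X_y$ & $Y_x$ & $\beta(y)+\alpha(x)$\\
bridge & last node of $X_{1\dots1}$ & first node of $Y_{0\dots0}$ &
 $\beta(1\dots1)+\alpha(0\dots0)$\\
direct arc & $s$ & $t$ & $2F$
\end{tabular}
\end{center}

The tariff arcs are the literal arcs and the bridge. In each half $H\in\{X,Y\}$,
the rows met by an $st$-path $Q$ are indexed by an interval of words. Put
$f_H(Q):=\alpha(x)+\beta(y)$ if this interval runs from $x$ to $y$, and
$f_H(Q):=F$ if it is empty. The table shows that
\begin{equation}
\label{eq-split}
c(Q)=f_X(Q)+f_Y(Q).
\end{equation}
Both terms are at least $C_0$, with equality for a path that crosses all rows.
Thus $L_0=2C_0$. The direct arc is the only $st$-path avoiding $T$, so
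$L_\infty=2F$. Observe also that $Q$ crosses every row whose index lies strictly
inside the interval of its half.

To prove~(a), fix a satisfying assignment and a rational $p\ge0$ with
$\theta(2C_0+p)<C_0+F$. (If there is no such $p$, there is nothing to prove.) Put
tariff $0$ on the true literal arcs, tariff $2F$ on the false ones, and tariff $p$
on the bridge. Then $L(d)\le2C_0+p$, so acceptable paths have total cost less than
$C_0+F$. A path missing one of the halves is too expensive by~\eqref{eq-split},
and a path using a jump arc is too expensive by (J1). Every acceptable path
therefore uses the bridge. Hence $R(d)\ge p$, and (a) follows.

To prove~(b), assume that $R(d)>128$. Compute a shortest path $P$, and let
$\tau:=d(P)$. As $P$ is acceptable, $\tau>128$. Call the number
$\theta f_H(P)+\tau/4$ the {\sl allowance} of the half $H$, and say that $H$ is
{\sl dispensable} if its allowance is at least $F$.

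\begin{claim}
\label{claim-block}
If $H$ is not dispensable, then there is a block $I_H$, of some depth $j$, such
that $C_j$ is at most the allowance of $H$, the path $P$ crosses all rows of $H$
indexed by $I_H$, and the tariffs of $P$ in these rows sum to less than $32$.
\end{claim}

\begin{proof}
We have $C_0\le f_H(P)<F$, so $P$ meets $H$. Let $i$ be the largest index with
$C_i\le f_H(P)$, and let $j$ be the largest index such that $C_j$ is at most the
allowance of $H$. Then $i\le j\le h$. By the choice of $j$ and
by~\eqref{eq-profile},
$$
\theta C_i+\tau/4\;<\;C_{j+1}\;\le\;\theta C_i+2^{j+1-i}.
$$
Hence $2^7<\tau<2^{j-i+3}$, and in particular $i+2\le j\le h$. Since
$f_H(P)<C_{i+1}$, Claim~\ref{claim-interval} gives a block of depth $i+2$ all of
whose rows in $H$ are crossed by $P$. This block is the disjoint union of
$2^{j-i-2}$ blocks of depth $j$. In the rows of one of them, $P$ pays at most
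$\tau/2^{j-i-2}<32$.
\end{proof}

Suppose that no variable row crossed by $P$ yields a satisfying assignment. We
construct an $st$-path $Q$ as follows.
\begin{itemize}
\item If both halves are dispensable, $Q$ is the direct arc.
\item If exactly one half $H$ is not dispensable, $Q$ takes the entry arc to the
first row of $I_H$, follows $P$ to the end of the last row of $I_H$, and takes the
exit arc.
\item If neither half is dispensable, apply (J2) to the last row of $I_X$ and the
first row of $I_Y$. The path $Q$ takes the entry arc to the first row of $I_X$ and
follows $P$ up to the jump arc given by (J2). It takes this arc, follows $P$ to
the end of the last row of $I_Y$, and takes the exit arc.
\end{itemize}
In all three cases $f_H(Q)$ is at most the allowance of $H$, for both halves. For
a dispensable half this holds because $f_H(Q)=F$, and for any other half it
follows from~\eqref{eq-block} and Claim~\ref{claim-block}. Moreover,
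$d(Q)<64<\tau/2$. Using~\eqref{eq-split}, we obtain
$$
c(Q)+d(Q)\;\le\;\theta c(P)+\frac\tau2+\frac\tau2\;\le\;\theta\big(c(P)+d(P)\big).
$$
Thus $Q$ is acceptable and $R(d)<64$, a contradiction. A satisfying assignment can
therefore be found by inspecting the variable rows that $P$ crosses.
\end{proof}

It remains to find good profiles. Condition~\eqref{eq-smooth} can be obtained by
averaging.

\begin{lemma}
\label{lem-average}
Let $0\le E_0\le\dots\le E_{h+1}$ be rational numbers with
$E_j\le\theta E_i+2^{j-i}$ for all $i<j$. Put $C_0:=E_0$ and
$C_j:=(C_{j-1}+E_j)/2$ for $j\ge1$. Then $C_0,\dots,C_{h+1}$ is a profile, and
$C_{h+1}\ge E_{h+1}/2$.
\end{lemma}

\begin{proof}
By induction, $E_j/2\le C_j\le E_j$ for all $j$. Hence $\gamma_j=E_j-C_j\ge0$, and
$2\gamma_{j+1}=E_{j+1}-C_j\ge\gamma_j$. We prove~\eqref{eq-profile} by induction
on $i$. For $i=0$ we have $C_j\le E_j\le\theta C_0+2^j$. For $i\ge1$,
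$$
C_j-\theta C_i=\tfrac12(C_{j-1}-\theta C_{i-1})+\tfrac12(E_j-\theta E_i)
\le2^{j-i},
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-steps}]
We may assume that $L_\infty>0$. If $L_\infty\ge\kappa L_0$, then
$L_\infty-\theta^rL_0\ge(1-\theta^r/\kappa)L_\infty>0$. As $\OPT\le L_\infty$,
Lemma~\ref{lem-uniform} gives the ratio $O(m^{1/r})$.

For the lower bound, let $\varphi$ be a CNF formula. Choose a positive integer $K$
with $1/(r+1/K)>1/r-\epsilon$. Put $b:=K\lceil\log_2N\rceil$, $h:=rb$, and
$F:=2^b$, and let
$$
E_j:=F\,\theta^{\lceil j/b\rceil-r-1}\qquad\textrm{for } 0\le j\le h+1.
$$
This sequence is nondecreasing. If $0<j-i\le b$, then $E_j\le\theta E_i$. If
$j-i>b$, then $E_j\le F\le2^{j-i}$. Lemma~\ref{lem-average} therefore provides a
profile.

We raise its last term $C_{h+1}$ to $F$. This does not affect~\eqref{eq-smooth}.
To keep~\eqref{eq-profile}, it suffices to check that $F-\theta C_i\le2^{h-i}$ for
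all $i\le h$. For $i\le h-b$ this follows from $F=2^b$. For $h-b<i\le h$ we have
$\theta E_i=F$, so $F-\theta C_i=(F-\theta C_{i-1})/2$, and the inequality follows
by induction.

Apply Lemma~\ref{lem-reduction} to the new profile. The instance has polynomial
size, and $L_\infty/L_0=\theta^{r+1}\ge\kappa$. If $\varphi$ is satisfiable, then,
since $C_0\le F/\theta^2$,
$$
\OPT\;\ge\;\frac{F-(2\theta-1)C_0}{\theta}\;\ge\;\frac{(\theta-1)^2}{\theta^3}\,F
\;\ge\;\frac{\eta^2}{8}\,F.
$$
Also $m=F^rN+1\le2F^{r+1/K}$. By the choice of $K$, we get
$\OPT>128\,m^{1/r-\epsilon}$ for all large satisfiable formulae. By
Lemma~\ref{lem-reduction}(b), an algorithm with ratio $m^{1/r-\epsilon}$ would let
us find satisfying assignments for them in polynomial time, and hence $\PP=\NP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-zero}]
The minimum defining $\Phi_\eta(m)$ is attained at some $r\le m$, since the first
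term equals $m$ and the $r$th term is at least $r$. When $L_0=0<L_\infty$,
Lemma~\ref{lem-uniform} with this $r$ guarantees a revenue of
$L_\infty/(2\theta\,\Phi_\eta(m))$. Together with~\eqref{eq-upper}, this
proves~(a).

For the lower bounds, let $\varphi$ be a CNF formula and put
$k:=\lceil\log_2N\rceil$. The height $h$ is chosen below. It determines
$m=2^hN+1$, and thus also $\eta$. Put $M:=2^{h+1}$, so that $m\le2^kM$. Define
$$
E_0:=0,\qquad E_j:=\min_{0\le i<j}\big(\theta E_i+2^{j-i}\big)
\quad\textrm{for } 1\le j\le h+1.
$$
Every term in the minimum for $E_{j+1}$ is at least $E_j$, so the sequence
satisfies the hypotheses of Lemma~\ref{lem-average}. Unrolling the recursion gives
positive integers $b_1,\dots,b_r$ with sum $h+1$ such that
$E_{h+1}=\sum_{i=1}^r\theta^{r-i}2^{b_i}$. By the inequality of arithmetic and
geometric means,
$$
E_{h+1}\;\ge\;r\,M^{1/r}\theta^{(r-1)/2}\;\ge\;\Phi_\eta(M).
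$$
Lemmas~\ref{lem-average} and~\ref{lem-reduction} now give an instance with
$L_0=0$. If $\varphi$ is satisfiable, then
$\OPT\ge C_{h+1}/\theta\ge\Phi_\eta(M)/4$. By Lemma~\ref{lem-reduction}(b), any
algorithm whose ratio on this instance is less than $\Phi_\eta(M)/512$ lets us
decide whether $\varphi$ is satisfiable.

For~(c), take $h+1:=\lceil1/\epsilon\rceil k$. The instance has polynomial size.
Since $m\le M^{1+\epsilon}$, we have $m^{1-\epsilon}\le M$, and therefore
$\Phi_\eta(m^{1-\epsilon})/600<\Phi_\eta(M)/512$.

For~(b), take $h+1:=k^2$. The instance has size $N^{O(\log N)}$. The $k$th term in
the definition of $\Phi_\eta(M)$ is at most $k\,2^k\,2^{k/2}\le2^{3k}$. An index
$r$ attaining the minimum thus satisfies $2^{k^2/r}\le2^{3k}$, that is, $k/r\le3$.
Using the same index for $m$, we find
$\Phi_\eta(m)\le2^{k/r}\,\Phi_\eta(M)\le8\,\Phi_\eta(M)$. Hence
$\Phi_\eta(m)/5000<\Phi_\eta(M)/512$, which proves~(b).
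\end{proof}

\begin{proof}[Proof of~\eqref{eq-phi-fixed} and~\eqref{eq-phi-small}]
Put $u:=\ln x$. The $r$th term in the definition of $\Phi_\eta(x)$ is
$$
g(r):=r\,e^{u/r+\lambda(r-1)/2}=\theta^{-1/2}\,r\,e^{u/r+\lambda r/2}.
$$
The choice $r=\lceil u\rceil$ gives the upper bound in~\eqref{eq-phi-small}. The
lower bound follows from $r\,e^{u/(2r)}\ge eu/2$, from
$u/(2r)+\lambda r/2\ge\sqrt{\lambda u}$, and from $\theta\le2$.

Now fix $\lambda>0$ and put $r_0:=\sqrt{2u/\lambda}$, so that
$$
\frac ur+\frac{\lambda r}{2}=\frac12\Big(\frac{r_0}{r}+\frac{r}{r_0}\Big)
\sqrt{2\lambda u}.
$$
We have $g(\lceil r_0\rceil)\le(r_0+1)\,e^{\sqrt{2\lambda u}}$. If $r\ge r_0/2$,
then $g(r)\ge\frac13\,r_0\,e^{\sqrt{2\lambda u}}$. If $r<r_0/2$, then
$g(r)\ge\frac12\,e^{\frac54\sqrt{2\lambda u}}$, which exceeds
$r_0\,e^{\sqrt{2\lambda u}}$ for large $x$. This proves~\eqref{eq-phi-fixed}.
\end{proof}

\end{document}
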